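# Limits of Condorcet Consistency in RLHF: What One Labeler per Comparison Can and Cannot Achieve

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao et al. (2025) show that reinforcement learning from human feedback (RLHF) is Condorcet consistent when each comparison has a single labeler. Their guarantee concerns the winner of the recorded labels. We determine how far it extends to the winner of the population from which the labelers are drawn. Suppose that one of $n$ responses is preferred to each other response by at least a $1/2+\gamma$ fraction of the population, that the remaining preferences are arbitrary, and that each pair receives $k$ independent labels. We prove that the optimal worst-case probability of selecting this response is
$$\Theta\big(\max\{1/n,\ \min\{1,k\gamma^2\}\}\big).$$
The impossibility result comes from an explicit population of rankings, and the matching rule does not need to know $\gamma$. Thus one labeler per comparison gives success probability of order $\gamma^2$ however large $n$ is. In contrast, for every fixed $k$, the worst-case success probabilities of RLHF, Copeland RLHF and Nash learning tend to zero as $n$ grows. Finally, for one labeler and small dissent $\eta=1/2-\gamma$, the optimal failure probability is $(2+o(1))\eta$, uniformly in $n\ge4$.

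## 1 Introduction

Large language models are commonly aligned by fitting a Bradley–Terry reward to human comparisons and then optimizing that reward (Ouyang et al., 2022). Because people disagree, the fitting step acts as a voting rule. A basic requirement on a voting rule is Condorcet consistency: a response that beats every other response by majority should be selected. RLHF fails this requirement in general, since it implements the Borda count (Siththaranjan et al., 2024).

Xiao et al. (2025) give two positive results. If every pair is labeled once, RLHF is Condorcet consistent and pairwise majority consistent. If pairs are labeled several times, the same holds after taking a majority vote on each pair, a method they call Copeland RLHF. Both results treat the recorded labels as the electorate. Labelers, however, are a sample, and the population's favorite will lose some of its recorded comparisons. This leads to our question:

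> *With a fixed number of labelers per comparison, how often can any method select the Condorcet winner of the population?*

We begin with the limits. Existing methods can lose the population winner almost entirely when there are many responses (Proposition 3.1). We then construct a population on which every rule succeeds with probability $O(\max\{1/n,k\gamma^2\})$, where $\gamma$ is the winner's margin (Theorem 3.2). This population has no majority cycle, and most of its members rank the winner first.

Secondly, we show that this limit is attained (Theorem 4.1 and Corollary 4.2). With one label per pair, the winner may lose almost half of its comparisons while many rivals win nearly all of theirs. Even so, with high probability it can be placed on a shortlist whose length does not depend on $n$.

Finally, we find the exact first-order cost of having many responses. When dissent is rare, selecting the winner among arbitrarily many responses fails twice as often as selecting it among two (Theorem 4.3).

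## 2 Preliminaries: RLHF and Sampled Labelers

**Population Preferences.** The responses are $1,\dots,n$, with $n\ge2$. A *preference model* specifies numbers $P_{ij}=1-P_{ji}\in[0,1]$ for $i\neq j$, where $P_{ij}$ is the fraction of the population preferring $i$ to $j$. Every distribution over rankings induces such a model. Like Xiao et al. (2025, Assumption 3.1), we also allow cyclic individual preferences, so any such numbers can occur.

For $\gamma\in(0,1/2)$, let $\mathcal C_n(\gamma)$ be the set of models with a response $w$ satisfying $P_{wj}\ge 1/2+\gamma$ for all $j\ne w$. We call $w$ the *population winner*.

**Assumption 2.1.** Each pair $\{i,j\}$ receives $k$ labels, each from a labeler drawn independently from the population. All labels are therefore independent, and a label on $\{i,j\}$ favors $i$ with probability $P_{ij}$.

For $k=1$, the data satisfy the one-labeler assumption of Xiao et al.

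**Definition 2.2 (Optimal Success Probability).** A *rule* maps the labels, possibly at random, to a distribution $p$ over the responses. Define
$$V(n,k,\gamma)=\sup_{\text{rules}}\ \inf_{P\in\mathcal C_n(\gamma)}\mathbb E[p_w].$$

**Majority Labels.** Let $A_{ij}=-A_{ji}\in\{\pm1\}$ be the majority of the $k$ labels on $\{i,j\}$, with $+1$ meaning that $i$ wins. Ties are broken by independent fair coins. Let $\eta=\eta(k,\gamma)$ be the probability that $A_{ij}=-1$ when $P_{ij}=1/2+\gamma$, and put $\mu=1-2\eta$. Then $\mathbb E A_{wj}\ge\mu$ for all $j\neq w$. For $k=1$ we have $\eta=1/2-\gamma$ and $\mu=2\gamma$. The following estimate is standard.

**Lemma 2.3.** *We have $\eta\le 1/2-\gamma$ and $\mu^2\ge\frac16\min\{1,k\gamma^2\}$.*

**Existing Methods.** Standard RLHF orders the responses by the number of labels they win. Copeland RLHF orders them by the number of majority labels they win. These are the orders of the respective maximum likelihood rewards whenever those exist (Xiao et al., 2025, Lemma A.1), and we identify the methods with these orders.

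Unregularized Nash learning from human feedback (NLHF; Munos et al., 2024) returns a distribution $p$ with $Mp\le0$ coordinatewise. Here $M_{ij}\in[-1,1]$ is the average of the $\pm1$ labels on $(i,j)$, and $M_{ii}=0$.

## 3 Limits of Condorcet Consistency under Sampling

### 3.1 Do Existing Methods Find the Population Winner?

Two types of labelers are enough to defeat both forms of RLHF.

**Example 1.** Everyone orders the first $n-1$ responses as $1\succ2\succ\dots\succ n-1$. A $1/2+\gamma$ fraction of the population puts $w=n$ first, and the rest put it last.

**Proposition 3.1.**

1. *In Example 1, each of standard RLHF and Copeland RLHF gives $w$ a rank larger than $\eta(n-1)/2$, except with probability at most $e^{-\eta(n-1)/8}$.*
2. *Suppose instead that each labeler orders the first $n-1$ responses uniformly at random. Then, for fixed $k$ and $\gamma$, NLHF has $\mathbb E[p_w]=O(\sqrt{\log n/n})$.*

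A policy that is nondecreasing in the reward, such as a softmax or an argmax, gives probability at most $1/r$ to a response of rank $r$. So all three methods have vanishing success probability for fixed $k$ and $\gamma$.

For fixed $\gamma$, Cramér's theorem gives $\eta=e^{-(1+o(1))kD}$ as $k\to\infty$, where $D=-\frac12\log(1-4\gamma^2)$. Copeland RLHF therefore needs at least $(1-o(1))(\log n)/D$ labelers per comparison to succeed with constant probability.

### 3.2 A Lower Bound for Every Rule

A natural way to hide the winner is to surround it with about $1/(k\gamma^2)$ tied responses. But a winner with unusually lucky labels still stands out. We hide those outcomes with a smaller tier of stronger responses. The winner can also be lucky against that tier, so we repeat the construction.

**Example 2 (Tiered Population).** Let $\sigma(x)=1/(1+e^{-x})$, and set
$$\theta=\log\frac{1+2\gamma}{1-2\gamma},\qquad \theta_\ell=4^\ell\theta,\qquad N=\min\Big\{\frac{15(n-1)}{16},\ \frac5{2k\theta^2}\Big\}.$$
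Among the responses other than $w$, choose disjoint tiers $T_0,T_1,\dots$ of sizes $n_\ell=\lfloor N16^{-\ell}\rfloor$. This is possible because $\sum_\ell n_\ell\le16N/15\le n-1$. Call the unused responses *fillers*. A labeler's ranking is generated by the following independent choices.

1. Order each tier uniformly at random, forming a block.
2. Start with the nonempty block of largest index. For each smaller $\ell$ in decreasing order, put $T_\ell$ below all blocks placed so far with probability $\sigma(2\theta_\ell)$, and above them otherwise.
3. Put $w$ above all blocks with probability $\sigma(\theta)=1/2+\gamma$, and below them otherwise.
4. Append the fillers in a fixed order.

**Theorem 3.2.** *For all $n,k,\gamma$ and every rule, the responses in Example 2 can be named so that*
$$\mathbb E[p_w]\le300\max\{1/n,\ k\gamma^2\}.$$

The proof uses an exact identity. In log-odds, the winner lies midway between an ordinary member of $T_0$ and a stronger winner hidden among $T_1,T_2,\dots$. That stronger winner lies midway between an ordinary member of $T_1$ and a still stronger one, and so on.

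We also record two limits that follow from standard testing arguments.

**Proposition 3.3.**

1. *Let $\gamma\le1/4$ and $\delta<1/4$. Suppose a procedure lists at most $s$ responses, and its list contains $w$ with probability at least $1-\delta$ throughout $\mathcal C_n(\gamma)$. Then $s>n/2$ or $s\ge\log(1/(4\delta))/(11k\gamma^2)$.*
2. *Consider populations of rankings whose majority relation is a linear order with all margins at least $\gamma$. In the worst case, every procedure recovers that order with probability at most $(1-\eta)^{\lfloor n/2\rfloor}$.*

By part 2, pairwise majority consistency has no population version that is uniform in $n$. We show next that Condorcet consistency has one.

## 4 Rules That Attain the Limits

### 4.1 Small Margins: Screening by Betting

Each response $i$ holds a *claim* $g_i\in(0,1]$. It asserts that $i$ is the population winner and that $\mathbb EA_{ij}\ge g_i$ for all $j\neq i$. Two responses cannot both be right. We let them bet on their comparison at stakes that produce net evidence against the two claims, whichever response wins. A claim is halved when enough evidence has accumulated against it.

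One round of bets reduces $\sum_i g_i^2$ to roughly its square root. To run many rounds on the same data, we split each majority label into weaker copies.

**The Screening Rule.** The parameters are $\delta\in(0,1)$ and $\varepsilon\in(0,1]$. Set
$$R=\lceil\log_4n\rceil,\qquad a_t=\varepsilon2^{-t-1},\qquad B_t=\log(2^t/\delta).$$

1. Independently for each pair $i<j$, draw copies $(Y^1_{ij},\dots,Y^R_{ij})\in\{\pm1\}^R$, giving the vector $y$ probability
$$2^{-R}\Big(1+A_{ij}\sum_{t=1}^R2a_ty^t\Big).\tag{1}$$
Put $Y^t_{ji}=-Y^t_{ij}$.
2. Set every claim to $1$, and run rounds $t=R,R-1,\dots,1$. At the start of round $t$, set every *balance* $b_i$ to $B_t$. Then visit all pairs in a fixed order. At the pair $\{i,j\}$, compute
$$\lambda_{ij}=a_t\frac{(g_i+g_j)\,g_j^2}{g_i^2+g_j^2},\qquad b_i\leftarrow b_i+\lambda_{ij}\big(Y^t_{ij}-a_tg_i\big)+\frac{\lambda_{ij}^2}2,\tag{2}$$
and do the same with $i$ and $j$ exchanged. After both updates, a response with a nonpositive balance halves its claim and resets its balance to $B_t$.
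3. Output the reward $r_i=2\log g_i$ and its softmax policy $p_i=g_i^2/\sum_jg_j^2$.

The rule takes $O(n^2\log n)$ arithmetic operations on the majority labels. It uses neither $\gamma$ nor $\mu$.

**Theorem 4.1.** *The final claims always satisfy*
$$\sum_ig_i^2\le384\,\varepsilon^{-2}\big(3+\log(1/\delta)\big).$$
*For every model in $\mathcal C_n(\gamma)$, we have $g_w>\mu/2$ with probability at least $1-\delta$. In particular, for $\varepsilon=1$, with probability at least $1-\delta$,*
$$p_w\ge\frac{\mu^2}{1536\,(3+\log(1/\delta))}.$$

On this event the reward ranks $w$ among the top $O((1+\log(1/\delta))/\mu^2)$ responses. Proposition 3.3 shows that this is the optimal order for large $n$ when $k\gamma^2\le1/16$ and $\delta\le1/8$. The corresponding rank under RLHF can be linear in $n$.

**Corollary 4.2.** *There is an absolute constant $c>0$ such that, for all $n,k,\gamma$,*
$$c\max\{1/n,\min\{1,k\gamma^2\}\}\ \le\ V(n,k,\gamma)\ \le\ 300\max\{1/n,\min\{1,k\gamma^2\}\}.$$
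*One rule attains the left-hand bound for all $\gamma$ simultaneously. That rule also selects the Condorcet winner of the recorded labels whenever there is one.*

### 4.2 Large Margins: Copeland on a Shortlist

When $\eta$ is small, we want success probability close to one. We first screen with a small $\varepsilon$, which reveals little about any single majority label. We then apply the Copeland rule to the surviving responses, using the original majority labels and a specific tie-breaking rule.

**Theorem 4.3.** *There is an absolute constant $C$ such that, for all $n,k,\gamma$,*
$$\eta\ \le\ 1-V(n,k,\gamma)\ \le\ 2\eta+C\eta^{6/5}\log^2(1/\eta).$$
*For $k=1$ and $n\ge4$, the lower bound improves to $2\eta(1-\eta)^2$. In that case $1-V=(2+o(1))\eta$ as $\eta\to0$, uniformly in $n$.*

For fixed $\gamma$ and $\delta\to0$, it follows that $(1+o(1))\log(1/\delta)/D$ labelers per comparison are necessary and sufficient for failure probability $\delta$, uniformly in $n$. The $\log n$ labelers needed by Copeland RLHF are therefore avoidable.

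## 5 Related Work

The axiomatic study of reward modeling includes Noothigattu et al. (2020), Siththaranjan et al. (2024) and Ge et al. (2024). Maura-Rivero et al. (2025) and Liu et al. (2025) obtain Condorcet consistency from maximal lotteries and NLHF. These guarantees, like those of Xiao et al. (2025), refer to the preferences supplied to the rule. Ours refer to the population behind a fixed number of labels.

The closest model is that of Adler et al. (1994), in which a best player has an advantage in every game and the other games are adversarial. Games can be repeated there, as they can in Feige et al. (1994). The same is true of Condorcet winner identification in dueling bandits (Karnin, 2016; Maiti et al., 2024; Saad et al., 2026), where the goal is to minimize the total number of adaptive duels. Saad et al. use skew-symmetry to eliminate candidates in rounds, as we do, but their estimates rely on repeated duels. Work on persistent errors forbids repetition (Braverman and Mossel, 2008; Geissmann et al., 2018), but assumes that every comparison is biased toward one underlying order. We know of no earlier guarantee independent of $n$ that needs neither repetition nor such an order.

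Several of our tools have precedents. The balances are logarithms of test supermartingales, up to sign and shift (Ville, 1939; Waudby-Smith and Ramdas, 2024). Assadi and Wang (2020) protect the best candidate by letting it accumulate a budget across challenges. Equation (1) is a form of data fission (Leiner et al., 2025).

## 6 Conclusion

The one-labeler Condorcet guarantee extends to the population with probability of order $\gamma^2$ when there are many responses, and no rule does better. Existing alignment methods do not attain this rate, but a polynomial-time reward does.

The results have three limitations. They assume that all pairs are labeled, by independently drawn labelers. The constants in Theorem 4.1 are large, so the screening guarantee is informative only for very many responses. Lastly, the sharp constant $2$ is proved over models that allow cyclic individual preferences. For populations of rankings, our proofs place it between $1$ and $2$.

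**Broader Impacts.** This work is theoretical. It shows that satisfying an axiom on a dataset need not give any comparable guarantee for the people the dataset represents.

## A Proofs of Technical Results in Sections 2 and 3

We use three conventions in both appendices.

- *Fillers* lose with certainty to all other responses and have a fixed order among themselves.
- To *symmetrize* a rule, rename the responses uniformly at random, apply the rule, undo the renaming, and average over all this randomness. The result is a deterministic map $f$ from data to distributions that commutes with renaming. Its success probability is that of the original rule averaged over all namings.
- Majority vote is the likelihood ratio test between $P_{ij}=1/2+\gamma$ and $P_{ij}=1/2-\gamma$. Hence $\eta$ is the *Bayes error* of this test under the uniform prior.

### A.1 Proof of Lemma 2.3

Using only the first label gives error $1/2-\gamma$, so the Bayes error $\eta$ is at most $1/2-\gamma$.

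For even $k$, majority with a fair tie-break has the same law as majority after deleting a random label. We may therefore compute $\mu$ with $2h+1$ labels, where $h=\lfloor(k-1)/2\rfloor$ and $2h+1\ge k/2$. Differentiating the binomial tail and using $\binom{2h}h4^{-h}\ge(4h+1)^{-1/2}$ gives, for $\gamma\le1/(2\sqrt k)$,
$$\frac{d\mu}{d\gamma}=2(2h+1)\binom{2h}h4^{-h}(1-4\gamma^2)^h\ge\sqrt k\,(1-2k\gamma^2).$$
Integrate from $0$ and use that $\mu$ increases with $\gamma$. This gives $\mu\ge\frac56\min\{\gamma\sqrt k,1/2\}$, and the claim follows from $25/144>1/6$. ∎

### A.2 Proof of Proposition 3.1

**Part 1.** Response $i<n$ wins at least $n-1-i$ majority labels. Response $w$ wins $n-1-X$ of them, where $X\sim\mathrm{Bin}(n-1,\eta)$. Every $i<X$ is strictly ahead of $w$, so the rank of $w$ is at least $X$. The Chernoff bound $\Pr(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$ proves the claim for Copeland RLHF.

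For standard RLHF, divide the label counts by $k$. The same argument applies with $kX\sim\mathrm{Bin}(k(n-1),1/2-\gamma)$, since $1/2-\gamma\ge\eta$.

**Part 2.** Let $U$ be the set of responses that beat $w$ on all $k$ labels. Then $|U|\sim\mathrm{Bin}(n-1,(1/2-\gamma)^k)$, so $|U|=\Omega(n)$ except with exponentially small probability. For nonempty $U$, averaging $(Mp)_i\le0$ over $i\in U$ gives
$$p_w\le\max_{j\ne w}\Big|\frac1{|U|}\sum_{i\in U}M_{ij}\Big|.$$
Given $U$, each sum has independent centered terms in $[-1,1]$. The sub-Gaussian maximal inequality bounds the expected maximum by $\sqrt{2\log(2n)/|U|}$. ∎

### A.3 Proof of Theorem 3.2

Let $f$ be the symmetrized rule. It suffices to bound $\mathbb Ef_w$ in Example 2. In that population, members of the same tier are tied, any member of a higher tier beats a member of $T_\ell$ with log-odds $2\theta_\ell$, and $w$ beats every tier member with log-odds $\theta$.

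For a vector $x$ indexed by the tier members, let $Q_x$ be the law of the data when $w$ beats each tier member $j$ with log-odds $x_j$ and all other probabilities are unchanged. For each $\ell\ge0$, define $u^\ell$ and $v^\ell$ by the first two rows below. The third row restates the first with $\ell+1$ in place of $\ell$.

| | on $T_m$, $m<\ell$ | on $T_\ell$ | on $T_m$, $m>\ell$ |
|---|---|---|---|
| $u^\ell$ | $2\theta_m$ | $\theta_\ell$ | $\theta_\ell$ |
| $v^\ell$ | $2\theta_m$ | $0$ | $-2\theta_\ell$ |
| $u^{\ell+1}$ | $2\theta_m$ | $2\theta_\ell$ | $4\theta_\ell$ |

The true law is $Q_{u^0}$. The table shows that $u^\ell=(v^\ell+u^{\ell+1})/2$ and that
$$\|u^\ell-v^\ell\|_2^2=\theta_\ell^2\Big(n_\ell+9\sum_{m>\ell}n_m\Big)\le\frac85\theta^2N\le\frac4k.\tag{3}$$

**Symmetry.** Under $Q_{v^\ell}$, the response $w$ is exchangeable with the members of $T_\ell$. Therefore
$$\mathbb E_{Q_{v^\ell}}f_w\le\frac1{n_\ell+1}\le\frac{16^\ell}N.\tag{4}$$
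This also holds when $T_\ell$ is empty.

**Interpolation.** A label with log-odds $x$ takes the value $e\in\{\pm1\}$ with probability $q_x(e)=\exp(ex/2)/(2\cosh(x/2))$. If $x=(y+z)/2$, then
$$\frac{q_x(e)}{\sqrt{q_y(e)q_z(e)}}=\frac{\sqrt{\cosh(y/2)\cosh(z/2)}}{\cosh(x/2)}\le\exp\big((x-y)^2/8\big),$$
because $(\log\cosh)''\le1$. Multiplying over all labels and using (3) gives the pointwise inequality
$$Q_{u^\ell}\le\exp(1/2)\sqrt{Q_{v^\ell}\,Q_{u^{\ell+1}}}.$$
Put $s_\ell=\mathbb E_{Q_{u^\ell}}f_w$. Multiply by $f_w$, sum over the data, and apply Cauchy–Schwarz and (4). With $\mathrm e=\exp(1)$, this yields
$$s_\ell^2\le\frac{\mathrm e\,16^\ell}N\,s_{\ell+1}.$$

**Recursion.** Let $\tau_\ell=s_\ell N/(\mathrm e\,16^{\ell+1})$. The last inequality says $\tau_\ell^2\le\tau_{\ell+1}$. Since $s_\ell\le1$, we have $\tau_\ell\to0$, which forces $\tau_0\le1$. Hence
$$s_0\le\frac{16\mathrm e}N\le\max\Big\{\frac{47}{n-1},\ 17.4\,k\theta^2\Big\}.$$
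The first term is at most $94/n$. If $\gamma^2\ge1/300$, the theorem is trivial. Otherwise $\theta\le4\gamma/(1-4\gamma^2)\le4.06\gamma$, and the second term is at most $300k\gamma^2$. ∎

### A.4 Proof of Proposition 3.3

**Part 1.** Suppose $2s\le n$. Take $2s$ mutually tied responses and make the rest fillers. One of the tied responses, say $w$, is omitted from the list with probability at least $1/2$. Now raise $P_{wj}$ to $1/2+\gamma$ for the other tied responses $j$. In the new model, $w$ is omitted with probability at most $\delta$.

The Kullback–Leibler divergence of the first data law from the second is $(2s-1)kD$. By data processing, it is at least $\frac12\log(1/\delta)-\log2$. For $\gamma\le1/4$ we have $D\le\frac83\gamma^2$, so $s\ge3\log(1/(4\delta))/(32k\gamma^2)$.

**Part 2.** Form $\lfloor n/2\rfloor$ blocks of two responses, with one singleton if $n$ is odd. Everyone agrees on the order of the blocks. Within each pair, a $1/2+\gamma$ fraction prefers one of the two responses. Choose these majority directions independently and uniformly. Recovering the order requires solving $\lfloor n/2\rfloor$ independent tests, each of Bayes error $\eta$. The posterior factorizes, so the optimal average success probability is $(1-\eta)^{\lfloor n/2\rfloor}$. ∎

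## B Proofs of Technical Results in Section 4

### B.1 Proof of Theorem 4.1

Since $\sum_t2a_t<\varepsilon\le1$, formula (1) defines a distribution. The formula is the same for both orientations of a pair. Different pairs, together with their copies, are independent.

**Lemma B.1 (Splitting).** *For $j\neq w$,*
$$\mathbb E\big[Y^t_{wj}\mid Y^{t+1}_{wj},\dots,Y^R_{wj}\big]\ge a_t\mu.$$
*If $\varepsilon<1$, then also $\Pr(A_{wj}=-1\mid Y^1_{wj},\dots,Y^R_{wj})\le\eta\frac{1+\varepsilon}{1-\varepsilon}$.*

*Proof.* Let $m=\mathbb EA_{wj}\in[\mu,1]$. The copies have law $2^{-R}(1+m\sum_t2a_ty^t)$. After summing out $y^1,\dots,y^{t-1}$, the conditional mean equals
$$\frac{2a_tm}{1+m\sum_{s>t}2a_sY^s_{wj}}\ge a_t\mu.$$
For the second claim, all likelihoods in (1) lie between $2^{-R}(1-\varepsilon)$ and $2^{-R}(1+\varepsilon)$. Apply Bayes' rule. ∎

**Lemma B.2 (One Round).** *Let $G$ and $G'$ be the values of $\sum_ig_i^2$ before and after round $t$. For all values of the copies,*
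$$G'^2\le6(B_t+1)\,G/a_t^2.$$

*Proof.* Write $a=a_t\le1/4$ and $B=B_t$, and track $\Phi=\sum_ig_i^2b_i$. It starts at $BG$ and ends positive.

At the pair $\{i,j\}$, the stakes in (2) satisfy $g_i^2\lambda_{ij}=g_j^2\lambda_{ji}=:K$ and $\lambda_{ij}+\lambda_{ji}=a(g_i+g_j)$. The terms containing $Y^t_{ij}$ cancel, so the two balance updates change $\Phi$ by
$$-aK(g_i+g_j)+\frac K2(\lambda_{ij}+\lambda_{ji})=-\frac{a^2}2\,\frac{(g_i+g_j)^2}{g_i^2+g_j^2}\,g_i^2g_j^2\le-\frac{a^2}2g_i^2g_j^2.$$

Since $\lambda_{ij}\le2a$, one update lowers a balance by at most $2a(1+a)<1$. A balance therefore exceeds $-1$ just before a reset. A reset from claim $g$ raises $\Phi$ by at most $g^2(B/4+1)$. The successive squared claims of a response shrink by a factor of $4$, so all resets together add at most $\frac43(B/4+1)G$.

Let $g_i'$ be the claims at the end of the round. Claims only decrease, so
$$\frac{a^2}2\sum_{i<j}g_i'^2g_j'^2\le BG+\frac43\Big(\frac B4+1\Big)G=\frac43(B+1)G.$$
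Finally, $\sum_ig_i'^4\le G$, and hence
$$G'^2\le\frac{16(B+1)}{3a^2}G+G\le\frac{6(B+1)}{a^2}G.\qquad∎$$

**The total claim is bounded.** Let $G_t$ be the value of $\sum_ig_i^2$ after round $t$, with $G_{R+1}=n$. Put $L=\log(1/\delta)$ and
$$H_t=96\cdot4^t\varepsilon^{-2}(L+t+2).$$
Then $G_{R+1}\le H_{R+1}$. If $G_{t+1}\le H_{t+1}$, then Lemma B.2 and $B_t\le L+t$ give
$$G_t^2\le24\cdot4^t\varepsilon^{-2}(L+t+1)H_{t+1}=96^2\,16^t\varepsilon^{-4}(L+t+1)(L+t+3)\le H_t^2.$$
By induction, $G_1\le H_1=384\varepsilon^{-2}(L+3)$.

**The winner keeps its claim.** Let $\hat g$ be the unique power of $1/2$ in $(\mu/2,\mu]$. The final claim of $w$ can be at most $\mu/2$ only if it is halved from $\hat g$ in some round.

Fix a round $t$. Let $Z$ be the running sum of the increments (2) to $b_w$ that occur in this round while $g_w=\hat g$. Use the filtration generated by the copies in the order they are examined. The claims and stakes are predictable.

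Consider such an increment, with copy $Y$ and stake $\lambda$. By Lemma B.1 and independence across pairs, $\mathbb E[Y\mid\text{past}]\ge a_t\mu\ge a_t\hat g$. Hoeffding's lemma gives
$$\mathbb E\big[\exp\big(-\lambda(Y-a_t\hat g)-\lambda^2/2\big)\,\big|\,\text{past}\big]\le1.$$
Thus $e^{-Z}$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever reaches $e^{B_t}$ with probability at most $e^{-B_t}$.

The part of the round during which $g_w=\hat g$ begins with balance $B_t$. A halving from $\hat g$ therefore requires $Z\le-B_t$, which has probability at most $\delta2^{-t}$. Summing over $t$ shows that $g_w>\mu/2$ with probability at least $1-\delta$. The bound on $p_w=g_w^2/G_1$ follows. ∎

### B.2 Proof of Corollary 4.2

The upper bound follows from Theorem 3.2 and $V\le1$.

For the lower bound, use the following rule. If some response wins all its majority labels, select it. Otherwise output the average of the uniform distribution and the screening policy with $\varepsilon=1$ and $\delta=e^{-2}$.

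Condition on the majority labels not involving $w$. At most one response other than $w$ is undefeated in those labels, and it beats $w$ with probability at most $\eta<1/2$. So, with probability at least $1/2-e^{-2}$, no rival wins all its majority labels and the event in Theorem 4.1 holds. In that case
$$p_w\ge\frac12\Big(\frac1n+\frac{\mu^2}{7680}\Big).$$
Lemma 2.3 completes the proof. ∎

### B.3 Proof of Theorem 4.3

We first define a version $F$ of the Copeland rule on tournaments. If a response is undefeated, $F$ selects it. Otherwise, let $Q$ be the set of responses with exactly one loss. Counting the games inside $Q$ shows that $|Q|\le3$.

- If $|Q|$ is $1$ or $3$, select uniformly from $Q$.
- If $Q=\{u,v\}$ and $u$ beats $v$, check whether deleting $v$ leaves three responses with exactly one loss each. If so, select $u$ with probability $2/3$ and $v$ with probability $1/3$. If not, select $u$.
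- If $Q$ is empty, select any response with the fewest losses.

**Lemma B.3.** *Let $T$ be a tournament not containing $w$. For $j\in T$, let $T^j$ be obtained by adding $w$ so that it loses only to $j$. Then*
$$\sum_{j\in T}\big(1-F_w(T^j)\big)\le2.$$

*Proof.* Let $J$ be the set of responses with exactly one loss in $T$. Passing to $T^j$ adds one loss to every member of $T$ except $j$.

Suppose first that $T$ has no undefeated response. For $j\notin J$ we have $Q=\{w\}$, and the term is $0$. For $j\in J$ we have $Q=\{j,w\}$, with $w$ in the role of $v$. The term is $2/3$ if $|J|=3$, and $1$ if $|J|\le2$. In both cases the sum is at most $2$.

Now suppose that $z$ is undefeated in $T$. The choice $j=z$ contributes $1$. Members of $J$ lose only to $z$, so $|J|\le1$. A member $j\in J$ gives $Q=\{w,z,j\}$ and contributes $2/3$.

Every other $j$ gives $Q=\{w,z\}$, with $z$ in the role of $v$. It contributes $1/3$ if $T^j-z$ has three responses with one loss each, and $0$ otherwise. Three such responses must form a cycle and beat all others. They include $w$, and hence also $j$. Call the third one $l$. Then $l$ is undefeated in $T-z$, and $j$ is undefeated in $T-z-l$. This determines $j$, so at most one such term occurs. The sum is at most $1+2/3+1/3=2$. ∎

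**Upper bound.** By enlarging $C$, we may assume $\eta\le1/32$. Run the screening rule with $\delta=\eta^2$ and $\varepsilon=\eta^{1/5}\le1/2$. Let $S=\{i:g_i\ge1/2\}$, and apply $F$ to the majority labels within $S$. If $S$ is empty, select any response.

By Theorem 4.1, we always have $|S|\le s:=1536\,\varepsilon^{-2}(3+2\log(1/\eta))$. Since $\mu\ge1/2$ and claims are powers of $1/2$, we also have $w\in S$ except with probability $\eta^2$.

Condition on all copies and on all majority labels not involving $w$. This determines $S$ and the tournament on $S\setminus\{w\}$. The labels $A_{wj}$ remain independent. By Lemma B.1, each equals $-1$ with probability at most $\eta':=\eta(1+4\varepsilon)$.

Suppose $w\in S$. If $w$ has no loss in $S$, it is selected. By Lemma B.3, outcomes with exactly one loss contribute at most $2\eta'$ to the failure probability. Two or more losses have probability at most $(s\eta')^2$. Therefore
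$$1-V\le\eta^2+2\eta'+(s\eta')^2=2\eta+O\big(\eta^{6/5}\log^2(1/\eta)\big).$$

**Lower bound for all $k$.** Take two responses with $P_{12}=1/2\pm\gamma$, and make the rest fillers. The Bayes error is $\eta$.

**Lower bound for $k=1$ and $n\ge4$.** Let $f$ be a symmetrized rule with worst-case failure probability $E$. Symmetrizing does not increase this quantity. Use four responses $w,z,l,j$, and make the rest fillers. Let $w$ beat each of $z,l,j$ with probability $1-\eta=1/2+\gamma$. Each outcome in which $w$ loses exactly once has probability $\beta=\eta(1-\eta)^2$.

In the first model, everyone agrees that $z\succ l\succ j$. Let $x$ be the probability that $f$ gives to the top response when the four responses form a transitive tournament. Consider four outcomes.

- If $w$ never loses, the rule fails with probability $1-x$. This outcome has probability $(1-\eta)^3\ge\beta$.
- If $w$ loses only to $z$, the tournament is transitive with $z$ on top. The rule fails with probability at least $x$.
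- If $w$ loses only to $l$, then $w,z,l$ form a cycle above $j$. By symmetry, the rule fails with probability at least $2/3$.
- If $w$ loses only to $j$, call the tournament $H$. Put $x_1=f_w(H)$ and $x_2=f_z(H)$, so that $x_1+x_2\le1$.

Adding these contributions gives
$$E\ge\beta\,(8/3-x_1).$$

In the second model, $z,l,j$ form a deterministic cycle. In $H$, the responses $w,l,j$ form a cycle and $z$ loses to exactly one of them. Hence each of the three one-loss outcomes of the second model is isomorphic to $H$, with the population winner in the role of $z$. This gives
$$E\ge3\beta\,(1-x_2).$$

Averaging the two inequalities with weights $3/4$ and $1/4$ yields
$$E\ge\tfrac34\beta\,(11/3-x_1-x_2)\ge2\beta=2\eta(1-\eta)^2.\qquad∎$$
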